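# Approximation Schemes for Linear Arrangement on AT-Free, Circular-Arc and Bounded Clique-Width Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *global break* of a linear arrangement is its total edge length minus the number of edges. For every fixed ε > 0, we approximate its minimum within a factor 1 + ε, in deterministic polynomial time, on graphs of bounded asteroidal number and on graphs given with a decomposition of bounded mim-width. This covers interval, AT-free, circular-arc and bounded clique-width graphs, for which no decomposition has to be supplied. The algorithm combines edge separators of small Randić index, a convex quadratic model and a recursion with bounded branching. We also show that split graphs and circle graphs admit no constant-factor approximation unless P = NP.**

## I. Introduction

Let $G=(X,E)$ be a simple graph. The *Linear Arrangement* Problem (LAP) asks for a bijection $\sigma:X\to\{1,\dots,|X|\}$ that minimizes
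$$f(G,\sigma)=\sum_{uv\in E}|\sigma(u)-\sigma(v)|.$$
We write $f^*(G)$ for the minimum. Following Quilliot and Rebaine [19], we call $BG(G,\sigma)=f(G,\sigma)-|E|$ the *global break*, and write $LAP(G)$ for its minimum. An approximation ratio for $BG$ implies the same ratio for $f$.

The problem is NP-hard on interval graphs [7]. On these graphs, Theorem 3 of [19] provides an ordering with
$$BG(G,\sigma)\le 2\,LAP(G)+|E|.$$
This is the ratio 2 for $f$, also obtained by Cohen et al. [7]. Orderings consistent with the interval precedence are studied further in [20]. Approximation schemes for $f$ are known for dense graphs [3] and for bounded vertex cover number [9]. For general graphs the ratio $O(\sqrt{\log |X|})$ is attainable [13], and every constant ratio is NP-hard [5]. Recent schemes for Max Cut on interval graphs [1, 8] discard a small fraction of the edges. That reduction does not apply directly to LAP, where a few edges may carry most of the cost.

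Our main result (Theorem 4 and Corollary 1) replaces the above inequality by
$$BG(G,\sigma)\le(1+\varepsilon)\,LAP(G)$$
for every fixed $\varepsilon>0$, and holds well beyond interval graphs. It applies to bounded asteroidal number, to bounded mim-width when a decomposition is given, and to logarithmic treewidth. The exponent of the running time depends on $\varepsilon$ and on the class. The conclusion of [19] asks about chordal and circular graphs. We obtain a scheme for circular-arc graphs, and exclude every constant ratio for chordal graphs and circle graphs unless P = NP.

Section II sets up sub-instances. Section III constructs separators, and Section IV uses them to solve a coarse version of LAP. Section V turns coarse solutions into a scheme for $f$, and Section VI extends it to $BG$. Section VII proves the hardness results.

## II. Notation, definitions and sub-instances

### A. Graphs

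$N[Z]$ denotes the closed neighbourhood of $Z$. An independent set $I$ is *asteroidal* if, for each $a\in I$, the set $I\setminus\{a\}$ lies in one component of $G-N[a]$. The *asteroidal number* is the largest size of such a set. It is at most 2 exactly for AT-free graphs, which include interval and cocomparability graphs.

A *cross matching* of a cut $(A,B)$ is a set of edges $a_ib_i$, with $a_i\in A$ and $b_i\in B$, such that $a_ib_j\notin E$ for $i\ne j$. A *decomposition of mim-width at most $k$* is a subcubic tree with leaf set $X$ in which no tree edge defines a cut with a cross matching of size $k+1$.

For an edge set $F$, let $d_F(v)$ be the number of edges of $F$ at $v$. The *Randić index* of $F$, with exponent $-1$, is
$$R(F)=\sum_{uv\in F}\frac1{d_F(u)d_F(v)}.$$
Degrees can only grow in a union, so $R(F\cup F')\le R(F)+R(F')$.

A *$w$-separation routine* for $G$ runs in polynomial time. Given $Z\subseteq X$ with $|Z|\ge2$, it returns a set $F$ of edges of $G[Z]$ such that $R(F)\le w$ and all components of $G[Z]-F$ have at most $2|Z|/3$ vertices.

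### B. Sub-instances

A *sub-instance* is a set $U\subseteq X$, of size $n$, together with a division of $X\setminus U$ into a left set and a right set. Contract these two sets to vertices $s$ and $t$. Keep parallel edges, but delete loops and edges $st$.

For $S\subseteq U$, let $h(S)$ be the number of edges leaving $S\cup\{s\}$, and put $m=\min_S h(S)$. For $Z\subseteq U\cup\{s,t\}$, let $h_Z(S)$ count only those of these edges that have both ends in $Z$. Let $\partial Z$ be the number of edges leaving $Z$. We have
$$h(S)+h(T)=h(S\cap T)+h(S\cup T)+2|E(S\setminus T,T\setminus S)|.\tag{E1}$$

For an ordering $\sigma$ of $U$, let $S_i$ be its prefix of size $i$, with $i$ truncated to $[0,n]$, and put $S_v=S_{\sigma(v)}$. Define $\mathrm{cost}(\sigma)=\sum_{v\in U}h(S_v)$, with minimum $OPT(U)$. This cost is the total edge length when $s$ has position 1 and $t$ has position $n+1$. For $U=X$ it equals $f(G,\sigma)$.

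An *ordered partition* $\alpha=(U_1,\dots,U_k)$ of $U$ has nonempty *blocks* $U_a$ and *boundaries* $T_a=U_1\cup\dots\cup U_a$, for $0<a<k$. An ordering *respects* $\alpha$ if all boundaries are prefixes. Each block is again a sub-instance. If $p_a$ edges pass over $U_a$, then the best ordering that respects $\alpha$ exceeds the optimum by
$$\mathrm{loss}(\alpha)=\sum_a\big(OPT(U_a)+p_a|U_a|\big)-OPT(U).$$

Let $\alpha(v)$ be the mean of the positions occupied by the block of $v$. Give $s$ the value of the first block and $t$ that of the last. The *coarse cost* of $\alpha$ is
$$c(\alpha)=\sum_{uv}|\alpha(u)-\alpha(v)|=\sum_{0<a<k}\frac{|U_a|+|U_{a+1}|}2\,h(T_a).$$
We write $c_Z(\alpha)$ for the contribution of the edges inside $Z$.

### C. Forcing a prefix

To *force* $T\subseteq U$ in $\sigma$ is to list $T$ and then $U\setminus T$, both in their old order. This uncrossing operation is familiar from scheduling [21]. The prefix of $v$ becomes $S_v\cap T$ if $v\in T$, and $S_v\cup T$ otherwise. By (E1), the term of $v$ in the cost increases by at most
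$$h(T)-h(S_v\cup T)\quad(v\in T),\qquad h(T)-h(S_v\cap T)\quad(v\notin T).\tag{E2}$$
If $S_i\subseteq T\subseteq S_j$, only the vertices of $S_j\setminus S_i$ are affected.

Let $[S,S']$ be the family of sets between $S$ and $S'$. Define
$$\mu_\sigma(i,\rho)=\min\{h(T):T\in[S_{i-\rho},S_{i+\rho}]\},\qquad e_\sigma(\rho)=\sum_{i=1}^n\mu_\sigma(i,\rho).$$
Both are nonincreasing in $\rho$ and can be computed by minimum cuts.

**Lemma 1:** *If $\sigma$ is optimal, the minimum of $h$ on $[S_i,S_j]$ is attained by a prefix of $\sigma$.*

**Proof:** Otherwise, force a minimizer $T$. By (E2), no term increases. For the first vertex $v\notin T$, the set $S_v\cap T$ is a prefix in $[S_i,S_j]$, so the term of $v$ strictly decreases. This contradicts optimality. □

**Lemma 2:** *Let $\sigma$ be an ordering, and let integers satisfy $1\le\rho\le\rho'$ and $4\rho\le D\le n/4$. One can compute positions $i_a$ at spacing $D$ and sets $T_a$ attaining $\mu_\sigma(i_a,\rho)$, which are the boundaries of an ordered partition with block sizes in $[D/2,3D]$. With $\operatorname{def}(T_a)=h(T_a)-\mu_\sigma(i_a,\rho')$, they satisfy*
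$$D\sum_a h(T_a)\le3e_\sigma(\rho),\qquad D\sum_a\operatorname{def}(T_a)\le3\big(e_\sigma(\rho)-e_\sigma(\rho')\big).$$

**Proof:** Take the positions of $[D,n-D]$ in a random residue class modulo $D$. By Markov's inequality, each bound fails with probability at most $1/3$. Nesting and block sizes follow from $4\rho\le D$. □

We call the sets $T_a$ *markers*, and $\operatorname{def}(T_a)$ their *defects*. If $\sigma$ is optimal, we choose the markers to be prefixes.

## III. Separators of small Randić index

A cut is *$k$-thin* if it has no cross matching of size $k+1$ whose ends on at least one side form an independent set. Distinguishing cross matchings by the edges among their ends is an idea from [14].

**Lemma 3:** *Given a $k$-thin cut of an $n$-vertex graph, one can compute in polynomial time an edge set $F$ that contains the cut and satisfies $R(F)\le24k(1+\log_2n)$.*

**Proof:** Let $d(v)$ count the cut edges at $v$. Write each cut edge as $ab$ with $d(a)\le d(b)$. Classify it by the side of $a$ and by the power of two $\Delta$ with $\Delta/2\le d(b)<\Delta$. There are at most $2(1+\log_2 n)$ classes.

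For one class, let $Z$ be the set of its ends $a$, and let $\deg$ denote degree in $G[Z]$. Put into $F$ the class itself and all edges of $G[Z]$ that have an end with $\deg>\Delta$. We show that these edges contribute at most $12k$ to $R(F)$.

Set $\theta_a=1/\max(\Delta,\deg a)$ and $\Theta=\sum_{a\in Z}\theta_a$. For each $a\in Z$ choose an edge $a\,b(a)$ of the class. Join distinct $a,a'\in Z$ in an auxiliary graph if $a'$ is adjacent to $a$ or to $b(a)$, or conversely. By thinness, this graph has independence number at most $k$. The Motzkin–Straus inequality [17] gives
$$\Theta^2/k\le\sum_a\theta_a^2+2\sum_{aa'\text{ joined}}\theta_a\theta_{a'}.$$
For fixed $a$, the neighbours of $b(a)$ in $Z$, which include $a$, have total weight at most 1. So do the neighbours $a'\in Z$ of $a$ with $\deg a'\ge\deg a$. Hence the right side is at most $4\Theta$, and $\Theta\le4k$.

If $\deg a>\Delta$, then $d_F(a)\ge\deg a$. The class edges at $a$ therefore contribute at most $2d(a)/(\Delta d_F(a))\le2\theta_a$. Charge each added edge to an end $a$ of smaller degree in $G[Z]$. Its other end has $F$-degree at least $1/\theta_a$, so $a$ is charged at most $\theta_a$. The total is at most $3\Theta\le12k$. □

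**Theorem 1:** *For fixed $k$, there is an $O(\log|X|)$-separation routine for:*

1. *graphs of asteroidal number at most $k$;*
2. *graphs given with a decomposition of mim-width at most $k$;*
3. *graphs of treewidth at most $k\log_2|X|$.*

**Proof:** *Case 1.* The class is hereditary, so we work in $G[Z]$. Call $B\subseteq Z$ *shielded* if, for every $a\in Z\setminus B$, some connected set $D$ disjoint from $N[a]$ satisfies $B\subseteq N[D]$.

The cut of a shielded set is $4^k$-thin. Indeed, consider a cross matching $a_ib_i$ with $b_i\in B$. If the $a_i$ are independent, they form an asteroidal set: outside $N[a_i]$, every other $a_j$ is joined through $b_j$ to the set $D$ associated with $a_i$. If the $b_i$ are independent and the $a_i$ form a clique, then the $b_i$ form an asteroidal set. So, in a cross matching with an independent side, the $a_i$ contain neither an independent set nor a clique of size $k+1$. Ramsey's bound proves the claim.

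Start with $B=Z$. While $G[B]$ is not complete, find a minimal separator $S$ of $G[B]$, possibly empty. Thus two components of $G[B]-S$ have neighbourhood $S$ in $G[B]$. The set $S$ is shielded. For $a\notin B$ keep the old set $D$, and for $a\in B\setminus S$ use one of those two components that does not contain $a$.

If a component $D$ of $G[B]-S$ has $|N[D]\cap B|>2|Z|/3$, replace $B$ by $N[D]\cap B$. This set is smaller. It is still shielded, because $D$ serves for the removed vertices. If there is no such component, apply Lemma 3 to the cuts of $B$ and $S$, and return the union. This is valid because $Z\setminus B$, $S$ and all components of $G[B]-S$ have size at most $2|Z|/3$.

If $G[B]$ becomes complete, apply Lemma 3 to the cut of $B$ and add the edges of $G[B]$, whose index is at most 1.

*Case 2.* Some tree edge divides $Z$ into two parts of size at most $2|Z|/3$. This cut of $G[Z]$ is $k$-thin, so Lemma 3 applies.

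*Case 3.* A tree decomposition of logarithmic width can be computed in polynomial time [15]. Removing a suitable bag leaves components of $G[Z]$ of size at most $|Z|/2$. Return the edges of $G[Z]$ that meet this bag. The edges at any one vertex contribute at most 1 to the index. □

## IV. A convex quadratic model for coarse arrangements

In Sections IV and V, the graph $G$ comes with a $w$-separation routine. The next lemma uses subspace enumeration [2]. The link between column selection and multiplicative guarantees for cuts is due to Guruswami and Sinop [11].

Let $F_0\subseteq F$ be edge sets on at most $n$ vertices, with $F\neq\emptyset$. On vectors indexed by the vertices of $F$, use the inner product $\langle x,y\rangle=\sum_v d_F(v)x_vy_v$. Put $(\mathcal Ax)_v=d_F(v)^{-1}\sum_{uv\in F}x_u$, and define $\mathcal A_0$ by restricting this sum to $F_0$. Both operators are self-adjoint, with norm at most 1, and
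$$\operatorname{tr}\mathcal A_0^2\le\operatorname{tr}\mathcal A^2=2R(F).$$
A 0/1 vector $x$ cuts $\mathrm{cut}(x)=\langle x,x-\mathcal Ax\rangle$ edges of $F$.

**Lemma 4:** *Fix $\xi\in(0,1)$. In time $(2^{R(F)}n)^{O_\xi(1)}$ one can list rational vectors such that, for every 0/1 vector $x$, some listed $y$ satisfies*
$$\|x-y\|^2=O(\mathrm{cut}(x)),\qquad\|\mathcal A_0(x-y)\|^2=O(\xi^2\,\mathrm{cut}(x)),$$
*with absolute implied constants.*

**Proof:** Let $V$ be spanned by the eigenvectors of $\mathcal A$ with eigenvalue above $1/2$, and let $\Pi$ be the projection onto $V$. Then $k=\dim V\le8R(F)$ and $\|x-\Pi x\|^2\le2\,\mathrm{cut}(x)$.

*Packing.* We claim that a family of 0/1 vectors within distance $\rho$ of $V$, with pairwise distances above $6\rho$, has at most $2^{4k+1}$ members.

We use the following case of the dual-set sparsification lemma of [6]. If $u_v\in\mathbb R^k$ satisfy $\sum u_vu_v^T=I$, and $a_v\ge0$, then there are weights $\lambda_v\ge0$, at most $4k$ of them nonzero, with $\sum\lambda_vu_vu_v^T\succeq I/4$ and $\sum\lambda_va_v\le\sum a_v$.

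Let $u_v$ be $\sqrt{d_F(v)}$ times the vector of values at $v$ of an orthonormal basis of $V$. Let $a_v$ be the mean of $d_F(v)(x-\Pi x)_v^2$ over the family. The seminorm $|z|^2=\sum\lambda_vd_F(v)z_v^2$ satisfies $|z|\ge\|z\|/2$ on $V$, and at least half of the family has $|x-\Pi x|^2\le2\rho^2$. If two such vectors agreed on the support of $\lambda$, we would get $\|\Pi(x-x')\|^2\le32\rho^2$, and hence $\|x-x'\|^2\le36\rho^2$. This proves the claim.

*Enumeration.* Let $\rho$ run down through the powers of two, from one above $2n$ to $1/16$. We construct lists $\mathcal L_\rho$ of at most $2^{4k+1}$ 0/1 vectors, such that every 0/1 vector within $\rho$ of $V$ is within $15\rho$ of $\mathcal L_\rho$. The first list is $\{0\}$.

For each $z\in\mathcal L_{2\rho}$, take a $\rho$-net of the ball of radius $30\rho$ around $\Pi z$ in $V$. A grid gives such a net with $2^{O(k)}$ points. Round each point to a nearest 0/1 vector, and keep the results that lie within $2\rho$ of $V$. Let $\mathcal L_\rho$ be a maximal subfamily with pairwise distances above $12\rho$. The packing claim bounds its size. A 0/1 vector within $\rho$ of $V$ is within $\sqrt2\rho$ of a net point. It is therefore within $3\rho$ of a kept vector, and within $15\rho$ of $\mathcal L_\rho$.

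*Correction.* Let $V_0$ be spanned by the eigenvectors of $\mathcal A_0$ whose eigenvalues exceed $\xi$ in absolute value. Its dimension is at most $2R(F)/\xi^2$. For each $\rho$ and $z\in\mathcal L_\rho$, list $z$ and all $z+u$, where $u$ ranges over a $\xi\rho$-net of the ball of radius $15\rho$ in $V_0$.

If $\mathrm{cut}(x)=0$, then $x\in\mathcal L_{1/16}$. Otherwise choose $\rho$ with $2\,\mathrm{cut}(x)\le\rho^2<8\,\mathrm{cut}(x)$. Some listed $y$ then has $\|x-y\|\le16\rho$ and $\|\mathcal A_0(x-y)\|\le16\xi\rho$.

To work with rationals, move the two eigenvalue thresholds slightly, to an inverse polynomial distance from the spectra. Since $\rho\ge1/16$, inverse polynomial precision then suffices and only affects the absolute constants. □

Suppose $U$ is divided into *classes*. A *$\zeta$-copy* of an ordered partition $\beta=(U_1,\dots,U_k)$ is an ordered partition $\alpha=(U'_1,\dots,U'_k)$ such that
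$$c(\alpha)\le(1+\zeta)c(\beta),\qquad\big||U'_a\cap C|-|U_a\cap C|\big|\le\zeta n$$
for every $a$ and every class $C$.

**Theorem 2:** *Fix $q$ and $\zeta>0$. Given a sub-instance with at most $q$ classes, one can compute in time $(2^w|X|)^{O_{q,\zeta}(1)}$ a list of $O_{q,\zeta}(1)$ ordered partitions that contains a $\zeta$-copy of every ordered partition whose blocks have size at least $\zeta n$.*

**Proof:** Take $\xi$ small in terms of $q$ and $\zeta$, and then $\eta$ small in terms of $\xi$. If $n<1/\eta$, list all ordered partitions.

Otherwise apply the separation routine repeatedly to components larger than $\eta n$. This takes $O(\eta^{-1}\log\eta^{-1})$ calls, so the deleted set $F$ has $R(F)=O_\eta(w)$. Group the components into $O(1/\eta)$ *pieces* of size at most $\eta n$. Let $F_0\subseteq F$ consist of the edges between pieces.

Give each piece an independent uniform threshold in $[0,1]$. Round $p\in[0,1]^U$ to the set of vertices whose value exceeds the threshold of their piece. The expected value of $h$ on this set is
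$$\hat h(p)=\sum_{uv\text{ in a piece}}|p_u-p_v|+\sum_{uv\in F_0}(p_u+p_v-2p_up_v)+\sum_{sv}(1-p_v)+\sum_{vt}p_v.$$
For a vector $y$ from Lemma 4, put
$$\hat h_y(p)=\hat h(p)+\xi\|p-y\|^2+\frac1{4\xi}\|\mathcal A_0(p-y)\|^2.$$
The last two terms are omitted if $F=\emptyset$. This function is convex, because its quadratic part is $\|\sqrt\xi\,p-\mathcal A_0p/(2\sqrt\xi)\|^2$. It is at least $\hat h$. By Lemma 4, every $T\subseteq U$ has a listed $y$ with $\hat h_y(\mathbf 1_T)\le(1+O(\xi))h(T)$.

Let $\beta$ have blocks $U_a$ and boundaries $T_a$. Enumerate the numbers $|U_a\cap C|$ and a vector $y_a$ for each boundary. For each choice solve the following program.

- **Variables:** vectors $p^1,\dots,p^{k-1}\in[0,1]^U$.
- **Constraints:** $p^1\le\dots\le p^{k-1}$, and $\sum_{v\in C}p_v^a=|T_a\cap C|$ for all $a$ and $C$.
- **Minimize:** $\sum_a\frac12(|U_a|+|U_{a+1}|)\,\hat h_{y_a}(p^a)$.

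After linearizing the absolute values, this is a convex quadratic program, solvable in polynomial time [16]. For the correct choice its value is at most $(1+O(\xi))c(\beta)$.

Round all $p^a$ with the same thresholds. The resulting sets are nested, and the size of the intersection of one of them with a class has variance at most $\eta n^2$. By Chebyshev's inequality, with probability at least $1-\xi$ all these sizes are within $\xi n$ of their targets. In that event, block sizes grow by a factor of at most $1+2q\xi/\zeta$. Hence some outcome $\alpha$ in this event satisfies
$$c(\alpha)\le\frac{(1+2q\xi/\zeta)(1+O(\xi))}{1-\xi}\,c(\beta),$$
and it is a $(\zeta/2)$-copy of $\beta$. We enumerate all $(n+1)^{O(1/\eta)}$ outcomes.

Finally, group the partitions found by their tables $\big(\lfloor2|U'_a\cap C|/(\zeta n)\rfloor\big)_{a,C}$. Keep one of least coarse cost in each group. □

## V. A branching algorithm for LAP

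**Theorem 3:** *For fixed $\varepsilon>0$, given $G$ with a $w$-separation routine, one can compute an ordering of total length at most $(1+\varepsilon)f^*(G)$ in time $(2^w|X|)^{O_\varepsilon(1)}$.*

The algorithm tries a bounded number of ordered partitions and recurses on their blocks. Such a recursion of logarithmic depth is also used for Max Cut in [8]. Here the difficulty is that the same cut value may recur at every level, as it does on a path. We therefore need two kinds of splits, whose losses can be charged to quantities that telescope.

### A. Constants and a reference partition

Choose the following constants, in this order:

- $\delta\le10^{-3}$, small in terms of $\varepsilon$;
- an integer $J\ge\delta^{-2}$, with $\gamma=1/J$;
- a sufficiently large integer $M$, with $N=M^2$ and $Q=N^{2J+1}$;
- a sufficiently small $\zeta$, and a sufficiently large $n_0$.

"Bounded" means bounded in terms of $\varepsilon$, and "copy" means $\zeta$-copy. The constants in $O(\cdot)$ are absolute.

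Fix a sub-instance with $n>n_0$ and an optimal ordering $\sigma$, with prefixes $S_i$. Put $\ell_0=\lfloor n/Q^2\rfloor$ and $\ell_j=N^j\ell_0$. Apply Theorem 2 with one class. Among the listed partitions with block sizes in $[\ell_0/10,\ell_0]$, let $P$ have least coarse cost.

Let $P(v)$ be the block of $v$, where $s$ is added to the first block and $t$ to the last. Let $H(v)$ be the sum of $h$ over the one or two boundaries of $P(v)$. Put
$$\Lambda=\sum_{v\in U}H(v)=2c(P)\ge nm.$$

**Lemma 5:** *We have $\mathrm{loss}(P)\le\Lambda$ and $e_\sigma(2\ell_0)\le8\Lambda$.*

**Proof:** Put $\kappa(v)=h(S_v)-h_{P(v)}(S_v)\ge0$. Order $U$ by the blocks of $P$, and inside each block by $\sigma$. The term of $v$ is then at most $h_{P(v)}(S_v)+H(v)$. This gives the first claim and, by optimality, $\sum_v\kappa(v)\le\Lambda$.

Let $u$ precede $v$ in $\sigma$, with $P(u)\ne P(v)$. The set $T=S_u\cup(S_v\cap P(u))$ belongs to $[S_u,S_v]$. Counting separately the edges inside $P(u)$, outside it and leaving it gives
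$$h(T)\le\kappa(v)+\kappa(u)+H(u).$$

For a position $i$, take $2\ell_0$ vertices with positions in $(i-2\ell_0,i+2\ell_0]$. No block contains more than half of them, so they can be matched into pairs from different blocks. Thus $\ell_0\,\mu_\sigma(i,2\ell_0)$ is at most the sum of $\kappa+H$ over these vertices. Each vertex is used for at most $4\ell_0$ positions, and summation gives the second claim. □

### B. A nearly optimal ordering close to a listed partition

**Lemma 6:** *Suppose $\Lambda>0$, and let $A\subseteq U$ be given. One can compute a bounded list containing an ordered partition $\alpha$, with blocks of size at most $\ell_{J+1}$ and $c(\alpha)=O(\Lambda)$, such that the following hold for every ordering $\pi$ that respects $\alpha$.*

1. *Some ordering $\sigma'$ of cost at most $OPT(U)+O(\gamma\Lambda)$ satisfies $|\sigma'(v)-\pi(v)|\le\ell_{J+1}$ for all $v$.*
2. *Prefixes of $\pi$ and $\sigma$ of equal size contain the same number of vertices of $A$, up to $\ell_{J+1}$.*

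**Proof:** By Lemma 5, some $j\in\{1,\dots,J\}$ has $e_\sigma(\ell_j)-e_\sigma(\ell_{j+1})\le8\gamma\Lambda$. For any spacing $D\in[4\ell_j,\ell_{j+1}]$, Lemma 2 with radii $\ell_j,\ell_{j+1}$ gives markers of $\sigma$ with
$$D\sum h(T)=O(\Lambda),\qquad D\sum\operatorname{def}(T)=O(\gamma\Lambda).\tag{E3}$$
Let $\beta$ be the partition given by the spacing $\ell=4\ell_j$. Then $c(\beta)=O(\Lambda)$. Since $\zeta$ is small, a copy of $\beta$ has block sizes in $[\ell/4,4\ell]$, and its block means are within $\ell$ of those of $\beta$.

*Step 1: choosing the copy.* Give $v$ the weight $\psi(v)=H(v)+\Lambda/n$. Then $\psi(U)=2\Lambda$ and $\psi(v)=O(\Lambda/\ell_0)$. We maintain a partition of $U$ into *atoms*, initially $\{U\}$. An atom is *light* if its weight is at most $\psi_0=\Lambda\ell_0/n$, and *heavy* otherwise. A light atom has at most $\ell_0$ vertices.

In one round, the classes are the intersections of an atom, a block of $P$, and either $A$ or $U\setminus A$. Take a copy $\alpha$ of $\beta$ from Theorem 2. Choose the residue class of indices modulo $M$ for which the boundaries of $\alpha$ have least total $h$. This total is $O(\Lambda/(M\ell))$. These indices divide the blocks of both $\alpha$ and $\beta$ into groups of at most $M$. Let $\hat\alpha(v)$ and $\hat\beta(v)$ be the two group numbers of $v$.

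Call $v$ *bad* if its atom is heavy and $\hat\alpha(v)\ne\hat\beta(v)$. Stop if the bad vertices weigh at most $3\gamma\Lambda$. Otherwise split all atoms according to $\hat\alpha$, and start another round.

To bound the number of rounds, use the potential
$$\sum_v\psi(v)\max\{0,\log_2(2\psi(\text{atom of }v)/\psi_0)\}.$$
It is initially $O(\Lambda J\log N)$. In each heavy atom, select the group number of largest weight under $\hat\alpha$. Let $z$ be the total weight of the vertices of heavy atoms to which $\hat\alpha$ gives another number. Since $\psi$ is constant on classes and $\zeta$ is small, the corresponding weight for $\hat\beta$ is at most $z+\gamma\Lambda$. So the bad vertices weigh at most $2z+\gamma\Lambda$.

If we do not stop, then $z>\gamma\Lambda$. The atom of each vertex counted in $z$ loses at least half its weight, so the potential drops by at least $\gamma\Lambda$. There are therefore $O(J^2\log N)$ rounds. For large $M$, at the end
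$$\text{at most }\gamma\Lambda/\ell\text{ edges join different atoms.}\tag{E4}$$

The algorithm does not know $\beta$. It tries all sequences of list members up to this number of rounds, using only members with at most $3Q^2$ blocks, and outputs every partition it meets. The number of classes is thus bounded independently of $\zeta$.

Let $\alpha$ be the copy at which the process stops. Its block sizes and coarse cost are as stated. Assertion 2 holds because $A$ is a union of classes.

*Step 2: the vertices on which $\alpha$ and $\beta$ nearly agree.* Put $Y_r=\{v\in U\cup\{s,t\}:|\alpha(v)-\beta(v)|\le r\}$. Considering each edge separately gives
$$\int_0^\infty\partial Y_r\,dr\le c(\alpha)+c(\beta)=O(\Lambda).$$
Hence some $r\in[4M\ell,\,4M\ell\exp(J^2)]$ satisfies $r\,\partial Y_r=O(\gamma^2\Lambda)$. Put $Y=Y_r$, $W=U\setminus Y$ and $L=\lceil Jr\rceil$. Then $s,t\in Y$ and
$$L\,\partial Y=O(\gamma\Lambda).\tag{E5}$$
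The ratio $L/\ell_{j+1}$ is as small as we wish when $M$ is large.

If $\hat\alpha(v)=\hat\beta(v)$, then $v\in Y$. So each $v\in W$ lies in a light atom or is bad. In the first case let its *cell* $C(v)$ be the intersection of its atom with $W$. In the second case let $C(v)$ consist of the bad vertices of $W\cap P(v)$. The cells partition $W$ and have size at most $\ell_0$.

An edge leaving $C(v)$ joins different atoms, or leaves $Y$, or leaves $P(v)$ with $v$ bad. By (E4), (E5) and the stopping rule,
$$\sum_{v\in W}\partial C(v)=O(\gamma\Lambda).\tag{E6}$$

*Step 3: ordering $W$.* Within each block of $\alpha$, list the following runs one after another:

- for each light atom, its vertices in $W$, in the order $\sigma$;
- the bad vertices of $W$, ordered by $P$ and then by $\sigma$;
- the vertices of $Y$.

Reverse each block with probability $1/2$. The expected position of $v$ is then $\alpha(v)$. So the edges inside $W$ that join different blocks have expected total length $c_W(\alpha)$. Those that join different runs of one block have total length $O(\gamma\Lambda)$, by (E4).

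The length of the edges inside a run is the sum of its prefix cuts. The prefix ending at $v$, before reversal, cuts at most $h_{C(v)}(S_v)$ such edges, plus $H(v)$ if $v$ is bad. We may therefore fix an outcome $\tau$ in which the edges inside $W$ have total length at most
$$c_W(\alpha)+\sum_{v\in W}h_{C(v)}(S_v)+O(\gamma\Lambda).\tag{E7}$$
Note that $|\tau(v)-\sigma(v)|\le2r$ on $Y\cap U$.

*Step 4: inserting $Y$.* Take markers of $\sigma$ at spacing $L$, as in (E3). Their sizes divide the positions into intervals $I_1,\dots,I_k$. Let $Y_a$ be the vertices of $Y\cap U$ with $\sigma$-position in $I_a$, and $W_a$ those of $W$ with $\tau$-position in $I_a$.

To obtain $\sigma'$, list $W$ in the order $\tau$. Among the gaps immediately before, within or immediately after $W_a$, choose one crossed by the least number $g_a$ of edges inside $W$. Insert $Y_a$ there, in the order $\sigma$. In particular, put $Y_1$ at the very beginning and $Y_k$ at the very end. Sets sharing a gap are inserted by increasing index. Every vertex then satisfies $|\sigma'(v)-\alpha(v)|=O(L)$, which gives the distance bound of assertion 1.

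By (E5), the length in $\sigma'$ of the edges leaving $Y$ exceeds their contribution to $c(\alpha)$ by $O(\gamma\Lambda)$.

In $\tau$, at least $|Y_a|-4r$ vertices of $Y$ lie in $I_a$, and at least $g_a$ edges inside $W$ pass over each of them. So the total length of the edges inside $W$ grows by at most $4r\sum_ag_a$ from $\tau$ to $\sigma'$. There are $\Omega(L/\ell)$ boundaries $T$ of $\alpha$ with $|T|\in I_a$, and each has $h(T)\ge g_a$. Hence $\sum_ag_a=O(\Lambda/L)$, and the bound (E7) also holds for $\sigma'$.

The edges inside $Y$ have total length
$$\sum_{v\in Y\cap U}h_Y(S_v)+\sum_{v\in W}h_Y(T_v)\tag{E8}$$
in $\sigma'$, where $T_v$ is a marker at an end of the interval containing $\tau(v)$.

*Step 5: comparison with $\sigma$.* Let $\mu(i)$ and $y(i)$ be the minima of $h$ and $h_Y$ on $[S_{i-10L},S_{i+10L}]$. If $S,S'$ belong to this family and $Z\subseteq U\cup\{s,t\}$, then $(S\setminus Z)\cup(S'\cap Z)$ also belongs to it. Evaluating $h$ on that set gives
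$$h_Z(S)\le h(S)-\mu(i)+h_Z(S')+\partial_iZ.\tag{E9}$$
Here $\partial_iZ$ counts the edges leaving $Z$ whose end in $Z$ has $\sigma$-position within $10L$ of $i$.

First let $v\in W$. Apply (E9) with $Z=C(v)$, $i=\sigma(v)$, $S=S_v$, and $S'$ a marker at an end of the interval containing $i$. The terms $h_{C(v)}(S')$ sum to at most $\ell_0\sum_T h(T)=O(\ell_0\Lambda/L)$. With (E6), we obtain
$$\sum_{v\in W}h_{C(v)}(S_v)\le\sum_{v\in W}\big(h(S_v)-\mu(\sigma(v))\big)+O(\gamma\Lambda).$$

Next apply (E9) to each term of (E8), with $Z=Y$, $i=\tau(v)$, and $S'$ attaining $y(i)$. By (E5), $\sum_i\partial_iY=O(\gamma\Lambda)$. For $v\in W$ we have $h(T_v)-\mu(\tau(v))\le\operatorname{def}(T_v)$, and each marker is used at most $6L$ times. By (E3), the sum (E8) is at most
$$\sum_{v\in Y\cap U}\big(h(S_v)-\mu(\tau(v))\big)+\sum_iy(i)+O(\gamma\Lambda).$$

We claim that $\sum_iy(i)\le c_Y(\alpha)+O(\gamma\Lambda)$. If position $i$ lies in an interior block of $\alpha$, each of its two boundaries $T$ agrees on $Y$ with a member of $[S_{i-10L},S_{i+10L}]$. So $y(i)\le h_Y(T)$, and these positions contribute at most $c_Y(\alpha)$. There are at most $8\ell$ other positions. For each of them, $y(i)\le\mu(i)\le\mu_\sigma(i',\ell_j)$ whenever $|i'-i|\le L$, and hence $y(i)\le8\Lambda/L$. The claim follows.

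Each value of $\mu$ subtracted above for a vertex $v$ is at least $\mu_\sigma(\sigma(v),20L)$. Adding the three kinds of edges gives
$$\mathrm{cost}(\sigma')\le\mathrm{cost}(\sigma)-e_\sigma(20L)+c(\alpha)+O(\gamma\Lambda).$$
Finally, each boundary $T$ of the $\beta$-block of $v$ has $h(T)\le\mu_\sigma(\sigma(v),20L)+\operatorname{def}(T)$. By (E3),
$$c(\alpha)\le(1+\zeta)c(\beta)\le e_\sigma(20L)+O(\gamma\Lambda).$$
This proves assertion 1. □

### C. Two kinds of splits

**Lemma 7 (fine split):** *Suppose $\Lambda>0$, and let $A\subseteq U$ be given, with at most $2m$ edges of $G[U]$ leaving $A$. One can compute a bounded list containing an ordered partition with these properties.*

1. *Its loss is $O(\gamma\Lambda)$, and its blocks have size at most $n/Q$.*
2. *Each block other than the first and the last is contained in $A$ or disjoint from $A$.*
3. *In any ordering that respects it, the prefix of size $i$ contains $|A\cap S_i|\pm O(n/Q)$ vertices of $A$.*

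**Proof:** Take $\alpha$, $\pi$ and $\sigma'$ from Lemma 6. The boundaries of $\alpha$ show that $e_\pi(\ell_{J+1})\le2c(\alpha)$. We can therefore compute $j\in\{J+1,\dots,2J\}$ with $e_\pi(\ell_j)-e_\pi(\ell_{j+1})=O(\gamma\Lambda)$. Compute markers $T_a$ of $\pi$ with radii $\ell_j,\ell_{j+1}$ and spacing $D=J\ell_j$.

Each $T_a$ lies between the prefixes of $\sigma'$ of sizes $i_a\pm2\ell_j$, and these ranges do not overlap. By (E2), forcing all markers in $\sigma'$ costs at most $4\ell_j\sum_ah(T_a)=O(\gamma\Lambda)$.

In each interior block, also force $T=T_{a-1}\cup(T_a\cap A)$. Let $m_a$ be the minimum of $h$ on $[T_{a-1},T_a]$, and let $x_a$ count the edges inside the block that leave $A$. Applying (E1) to $T$ and $T_{a-1}\cup(T_a\setminus A)$ gives
$$h(T)-m_a\le\operatorname{def}(T_{a-1})+\operatorname{def}(T_a)+2x_a.$$
By (E2), the total additional cost is $O(\gamma\Lambda+Dm)=O(\gamma\Lambda)$.

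Output the partition defined by all the forced sets. It can be computed without knowing $\sigma'$. Its blocks have size at most $3D\le n/Q$. Any ordering that respects it differs from $\pi$ by $O(D)$ at each vertex, which gives assertion 3. □

Put
$$b=\min\{h(S):n/3\le|S|\le2n/3\}-m,$$
and let $S^\circ$ attain this minimum. Call $A\subseteq U$ *aligned* if $|A\triangle S_{|A|}|\le\delta n$.

**Lemma 8 (binary split):** *Given an aligned set $A$ with $|A\triangle S^\circ|\le3\delta n$, one can compute an ordered partition into two blocks of size at most $3n/4$, with loss at most $11\sqrt\delta\,nb$.*

**Proof:** For $p=1/n,2/n,4/n,\dots$, use a minimum cut to find $T$ minimizing $h(T)+p|T\triangle A|$. Stop as soon as $|T\triangle A|\le2\sqrt\delta\,n$, and output $(T,U\setminus T)$. Both blocks have size at most $3n/4$. Comparison with $S^\circ$ gives
$$h(T)-m+p|T\triangle A|\le b+3p\delta n.$$
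So the search stops at the latest when $p\ge b/(\sqrt\delta\,n)$.

If $b=0$, then $p=1/n$, and $h(T)=m$ by integrality. The loss is then zero by (E2). Otherwise $p\le2b/(\sqrt\delta\,n)$ and $h(T)-m\le3b$.

Force $T$ in $\sigma$, and write $S^*=S_{|A|}$. For $v\in T\cap S^*$, the choice of $T$ gives
$$h(T)-h(T\cup S_v)\le p|S_v\setminus A|\le p\delta n.$$
For $v\notin T\cup S^*$, it gives $h(T)-h(T\cap S_v)\le p|A\setminus S_v|\le p\delta n$. There are at most $3\sqrt\delta\,n$ other vertices, and each of their terms increases by at most $3b$. The total is at most $2\sqrt\delta\,nb+9\sqrt\delta\,nb$. □

### D. The algorithm

Sub-instances with at most $n_0$ vertices are solved by enumeration. A larger one is handled as follows.

- **Sets.** Apply Theorem 2 with one class, and collect the first block $A$ of each two-block partition listed. For each such $A$, do the same once more with the classes $A$ and $U\setminus A$. Add the empty set to the collection.
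- **Candidates.** Take $P$ and all partitions produced by the procedures of Lemmas 7 and 8 on the collected sets. Discard those with a block larger than $3n/4$.
- **Branching.** For each candidate, solve its blocks recursively. Return the best resulting ordering.

The numbers of candidates and of blocks are bounded, and the depth is $O(\log|X|)$. This gives the running time in Theorem 3.

For an ordered partition $(U_1,\dots,U_k)$, let $m_a$ be the minimum of $h$ on $[T_{a-1},T_a]$, where $T_0=\emptyset$ and $T_k=U$. Recall that $p_a$ edges pass over $U_a$. Define the *gain* of the partition as
$$\sum_a|U_a|\,(p_a+m_a-m).$$

**Lemma 9:** *Some candidate is of one of the following types.*

- *Type I: its loss is at most $11\sqrt\delta\,nb$.*
- *Type II: its loss is $O(\gamma\Lambda)$, its blocks have size at most $n/Q$, and $nm=O(nb+\mathrm{gain}/\delta)$.*

**Proof:** If $\Lambda=0$, take $P$. If $b\ge m/20$, Lemma 7 with $A=\emptyset$ gives type II. Assume now that $b<m/20$.

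Let $A_1$ be the first block of a copy of $(S^\circ,U\setminus S^\circ)$. Let $A_2$ be the first block of a copy of the same partition for the classes $A_1,U\setminus A_1$. Both sets have $h\le1.1m$. If both are aligned, then
$$|A_1\triangle S^\circ|\le|A_1\triangle A_2|+2\zeta n\le2\delta n+5\zeta n\le3\delta n,$$
and Lemma 8 gives type I.

Otherwise let $A$ be one of them that is not aligned, and take its partition from Lemma 7. It remains to prove that the gain is $\Omega(\delta nm)$.

In $\sigma$, more than $\delta n/2$ vertices outside $A$ lie among the first $|A|$ positions, and equally many vertices of $A$ lie later. By Lemma 7, the partition therefore has:

- *early* blocks, disjoint from $A$ and before position $|A|-\delta n/8$, of total size at least $\delta n/4$;
- *late* blocks, contained in $A$ and after position $|A|$, of total size at least $\delta n/4$;
- *middle* blocks, between these two positions, of total size at least $\delta n/10$.

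By Menger's theorem there are $m$ edge-disjoint $s$–$t$ paths. A path that avoids a block has an edge passing over it. If every early block, or every late block, is avoided by at least $m/10$ paths, the gain is at least $\delta nm/40$.

Otherwise, at least $0.8m$ paths meet both a certain early block and a certain late block. Since $h(A)\le1.1m$, at most $m/20$ paths cross the cut of $A$ more than once. Thus at least $3m/4$ paths visit the late block before the early one. Each of these crosses at least three times every cut whose $s$-side contains the early block and avoids the late one. Every middle block therefore has $m_a\ge2.5m$, and the gain is at least $0.15\,\delta nm$. □

### E. Summing the losses

**Proof of Theorem 3:** Build a tree of sub-instances with root $X$. At each node larger than $n_0$, use a candidate from Lemma 9. Split each smaller node optimally into singletons. Let $\omega$ be the resulting ordering, and put $f_\omega=f(G,\omega)$. The algorithm does at least as well as $\omega$, and $f_\omega-f^*(G)$ is the sum of the losses in the tree. Below, $n,m,b,\Lambda$ refer to the node $U$ under consideration.

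Let $\mathrm{pass}(U)$ be the number of edges of $G$ passing over $U$, and put $\mathrm{base}(U)=\mathrm{pass}(U)+m$. From $U$ to its child $U_a$, these two quantities increase by $p_a$ and $m_a-m$ respectively. At a leaf $\{v\}$, both are at most the cut of $\omega$ just after $v$. Hence
$$\sum_U\mathrm{gain}(U)\le2f_\omega.$$

For $v\in U$ and $1\le z<n$, let $U_z(v)$ be the largest node that contains $v$ and has size at most $z$. Put
$$\mathrm{rise}(U,z)=\sum_{v\in U}\big(\mathrm{base}(U_z(v))-\mathrm{base}(U)\big).$$
Suppose $v$ has position $i$ in $\omega|_U$. A minimum cut of the sub-instance $U_z(v)$ gives a set $K_i\subseteq U$, lying between the prefixes of $\omega|_U$ of sizes $i\pm z$, with
$$h(K_i)=m+\mathrm{base}(U_z(v))-\mathrm{base}(U).$$
The increase of base from a node $V$ to a child is counted in $\mathrm{rise}(U,z)$ only if $V\subseteq U$ and $|V|>z$.

First take $z=n/9$. For at least $n/10$ positions, the size of $K_i$ is in $[n/3,2n/3]$. So $nb\le10\,\mathrm{rise}(U,n/9)$. Sizes shrink by a factor $3/4$ at each step, so any one increase is counted for at most eight nodes $U$. Summing over the nodes larger than $n_0$ gives
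$$\sum_Unb\le80f_\omega.$$
By Lemma 9, the sum of $nm$ over the nodes of type II is then $O(f_\omega/\delta)$.

Next take $z=\lfloor\ell_0/8\rfloor$. Use as boundaries the sets $K_i$ with $i\in[3z,n-3z]$ in one residue class modulo $3z$. The blocks have sizes in $[z,7z]$. For the best residue class, the coarse cost is at most $\frac73(nm+\mathrm{rise}(U,z))$. A copy of this partition competes in the choice of $P$, so
$$\Lambda\le5\big(nm+\mathrm{rise}(U,z)\big).$$
Here $z\ge n/Q^3$, and a step of type II divides sizes by at least $Q$. Any one increase is thus counted for at most three nodes of type II. The sum of $\Lambda$ over these nodes is therefore $O(f_\omega/\delta)$.

Altogether,
$$f_\omega-f^*(G)=O(\sqrt\delta+\gamma/\delta)\,f_\omega=O(\sqrt\delta)\,f_\omega.$$
A sufficiently small $\delta$ gives $f_\omega\le(1+\varepsilon)f^*(G)$. □

## VI. From total length to global break

Theorem 3 leaves an error $\varepsilon|E|$ in the global break. We remove it by shortening chains of bridges. This adapts the kernelization of Gutin, Rafiey, Szeider and Yeo [12] so that it preserves separation routines. Recall that $BG$ counts the pairs formed by an edge and a vertex over which it passes.

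**Lemma 10:** *Let $G$ be connected, and let a bridge separate the first vertex of an ordering from the last. Forcing the side that contains the first vertex does not increase the global break.*

**Proof:** Let $z$ lie on the first side, and let $u$ be the end of the bridge on that side. The edges inside this side that pass over $z$ do not change. The only other edge that can pass over $z$ afterwards is the bridge, and only if $u$ precedes $z$. In that case a path from $u$ through the bridge to the last vertex already had an edge passing over $z$. The other side is symmetric. □

**Theorem 4:** *For fixed $\varepsilon\in(0,1]$, given $G$ with a $w$-separation routine, one can compute deterministically, in time $(2^w|X|)^{O_\varepsilon(1)}$, an ordering $\sigma$ with*
$$BG(G,\sigma)\le(1+\varepsilon)\,LAP(G).$$

**Proof:** Components can be treated separately, and paths are trivial. So let $G$ be connected with $\nu=LAP(G)\ge1$. We try all possibilities for $\nu\le|X|^3$ and for the first and last vertices $x,y$ of an optimal ordering, and keep the best result. Consider the correct choice.

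Deleting the bridges that separate $x$ from $y$ leaves a chain of components, which we call *links*. Each link has an entry vertex and an exit vertex. The first entry is $x$ and the last exit is $y$. Form $G'$ by discarding the one-vertex links and joining each remaining exit to the next remaining entry. Then attach a path of $2\nu+1$ new vertices at each end of the chain.

Consider an ordering of $G$ or $G'$ that follows the chain, and that begins with $x$ and ends with $y$ in the case of $G$. Each link contributes to the global break its internal break, plus the number of its vertices before the entry, plus the number after the exit. Without the condition on $x$ and $y$, this sum is still an upper bound for $G$. One-vertex links contribute zero. By Lemma 10, $LAP(G')\le\nu$.

In the optimal ordering of $G$, the edges of length at least 2 have total length at most $2\nu$. Every gap that they do not cross is crossed by a single edge, of length 1, which is a bridge separating $x$ from $y$. So there are at least $|X|-2\nu$ links, and those with several vertices contain at most $4\nu$ vertices in total. Thus $G'$ has at most $8\nu+2$ vertices. In an optimal ordering of $G'$, at most $8\nu+1$ edges have length 1 and at most $\nu$ are longer. Hence $G'$ has at most $10\nu$ edges.

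The graph $G'$ has a $(w+2)$-separation routine. Regard the new vertices as links. Given $Z$, choose a link with at most $|Z|/2$ vertices of $Z$ on either side, and delete its at most two connecting edges in $G'[Z]$. If the link contains at least two vertices of $Z$, also apply the routine of $G$ to these vertices.

Theorem 3, with accuracy $\varepsilon/11$, now gives an ordering of $G'$ with global break at most $(1+\varepsilon)\nu\le2\nu$. A simple path from its first vertex to its last passes over every vertex that it misses. It therefore meets both attached paths, and must have an end in each. After reversing the ordering if necessary, Lemma 10 lets us make it follow the chain of retained links.

Delete the attached paths and restore the one-vertex links. The resulting ordering of $G$ has global break at most $(1+\varepsilon)\nu$. □

**Corollary 1:** *Both $BG$ and $f$ admit a deterministic polynomial-time approximation scheme on each class in Theorem 1. In particular, they admit one on interval graphs, AT-free graphs, circular-arc graphs and graphs of bounded clique-width.*

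**Proof:** Apply Theorem 4 with $w=O(\log|X|)$. Interval and AT-free graphs have asteroidal number at most 2. For circular-arc graphs, a decomposition of bounded mim-width can be computed in polynomial time [4]. For bounded clique-width, a decomposition of bounded rank-width can be computed in polynomial time [18], and a cross matching is no larger than the rank of its cut. □

## VII. The case of chordal graphs and circle graphs

Bonnet [5, Corollary 2] proved that approximating $f$ within any fixed factor is NP-hard on cubic graphs. We transfer this result to two other classes.

**Theorem 5:** *Unless P = NP, neither $f$ nor $BG$ has a polynomial-time constant-factor approximation on split graphs, and hence on chordal graphs. The same holds on circle graphs.*

**Proof:** Let $K$ be a cubic graph with $k$ vertices, and put $D=k^3$. Replace each vertex by a *bundle* of $D$ independent vertices. Replace each edge by a *hub* adjacent to the bundles of its two ends. Let $G$ be this graph with an arbitrary set of additional edges between hubs.

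If the hubs form a clique, $G$ is a split graph. To obtain a circle graph, assign disjoint arcs of a circle to the vertices of $K$. Draw each hub as a chord between its two arcs. Draw each bundle as $D$ parallel chords that cut off the three hub endpoints in its arc.

List the bundles in an optimal order of $K$, with each hub just after one of its bundles. An edge of length $\lambda$ gives $2D$ edges of length at most $4D\lambda$. The edges between hubs cost at most $3D^2$ in total. Thus $f^*(G)\le9D^2f^*(K)$.

Conversely, let $\sigma$ order $G$. Each hub has $2D$ neighbours in bundles, so $f(G,\sigma)\ge D^2|E(K)|$. Choose independently a uniform representative $x_u$ of each bundle, and order $K$ by these representatives. Given $x_u$ and $x_v$, the expected number of representatives between them is at most $|\sigma(x_u)-\sigma(x_v)|/D$. By the triangle inequality through the hubs, the expected total length for $K$ is at most
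$$|E(K)|+f(G,\sigma)/D^2\le2f(G,\sigma)/D^2.$$
The method of conditional expectations finds such an ordering deterministically.

A ratio $C$ for $f$ on either class would thus give the ratio $18C$ on cubic graphs. A ratio for $BG$ would imply the same ratio for $f$. □

## VIII. Conclusion

Separation routines of logarithmic Randić index suffice for an approximation scheme for the global break. The scheme is of theoretical interest: its exponent grows very quickly with $1/\varepsilon$, and it has not been implemented. We leave open whether the exponent can be made independent of $\varepsilon$ on all classes of Theorem 1, and whether strongly chordal graphs admit a scheme.
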